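# Simplifying the Validity Proof of the Parallelized Paulson's Procedure Using One Change of Variables

Claude

*Autonomous unpublished manuscript*

The parallelized Paulson's procedure (PPP) of Zhong, Liu, Luo, and Hong selects the best of $k$ alternatives with probability at least $1-\alpha$. The assumptions are that the observations are independent and normal, with unknown and possibly unequal variances, and that the best mean exceeds the others by at least the indifference-zone parameter. The existing proof combines a hitting-probability bound for random walks with the distribution theory of the sample variance. In this paper, we prove the same theorem, with the same constants, using neither. We construct one affine map that moves no boundary-crossing sample farther from the origin and multiplies volume by at least $(k-1)/\alpha$. The error bound follows because the images have total probability at most one. The only computations are a determinant and a sum of squares.

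*Key words*: ranking-and-selection, fully sequential procedures, statistical validity, change of variables

## 1. Introduction

A ranking-and-selection (R&S) procedure uses noisy observations to decide which of finitely many alternatives has the largest mean. From the frequentist point of view, it should come with a lower bound on its *probability of correct selection* (PCS). Bechhofer (1954) formulated this requirement for problems in which the best mean is separated from the rest. Paulson (1964) met it with a fully sequential procedure that discards alternatives as the data accumulate. We refer to Hong et al. (2021) for a review of later developments.

Zhong et al. (2022) adapt Paulson's procedure to parallel computing. Their parallelized Paulson's procedure (PPP) estimates one variance per alternative, compares all survivors with a single leader, and takes the remaining observations at once when few alternatives are left. Their main theorem (Theorem 2 in their paper) states that PPP retains the PCS guarantee.

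The difficulty in this theorem is that the elimination boundary is computed from the same data as the random walk that may cross it. The standard remedy goes back to Stein (1945) and is used by Paulson (1964), Kim and Nelson (2001), and Zhong et al. (2022). One conditions on the first-stage sample variances, applies a result for a fixed boundary, and then integrates against chi-square distributions. Paulson's fixed-boundary result can be derived from the likelihood-ratio argument of Wald (1945) or from Ville's martingale inequality (see Howard et al. 2020). More recently, Cheng et al. (2023) modify Paulson's bound for adaptive sampling, while Wang et al. (2024) and Wang and Ramdas (2023) treat unknown variances with likelihood-ratio statistics. These works concern other procedures. For PPP, the simplest earlier proof that we know of is the original one.

In this paper, we replace the conditioning, the fixed-boundary result, and the integration by a single change of variables. It shifts the observations and dilates the first-stage residuals. Each operation is classical by itself: the shift is Wald's argument in geometric form, and the dilation is the scaling that evaluates a Gaussian integral. Our contribution is to apply them together, so that the sample variances cancel on every sample path. As a result, we never need to know how these variances are distributed or what they are independent of. We are not aware of an earlier proof of this kind. To pass from the crossing bound to the selection guarantee, we follow the confidence-sequence viewpoint of Kao and Lai (1980).

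Section 2 describes PPP, and Section 3 explains the idea. Section 4 contains the complete proof and applies it to a variant of PPP. Section 5 concludes.

## 2. The Parallelized Paulson's Procedure

### 2.1. Problem Formulation

There are $k\ge2$ alternatives. Observation $\ell$ of alternative $i$ is $X_{i,\ell}\sim N(\mu_i,\sigma_i^2)$, where $\mu_i$ and $\sigma_i^2>0$ are unknown, and all observations are independent. We regard $X_{i,\ell}$ as defined for every $\ell\ge1$, whether or not it is simulated. The labels are chosen so that $\mu_1\le\cdots\le\mu_k$. We write
$$
\bar X_i(t)=\frac1t\sum_{\ell=1}^tX_{i,\ell},\qquad Z_{ij}(t)=t\left[\bar X_i(t)-\bar X_j(t)\right].
$$
Given an indifference-zone parameter $\delta>0$, the PCS guarantee asks that alternative $k$ be selected with probability at least $1-\alpha$ whenever $\mu_{k-1}\le\mu_k-\delta$.

### 2.2. The Procedure

We list the decisions made by PPP. The assignment of tasks to processors does not affect these decisions and is omitted. Ties may be broken arbitrarily.

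**Step 1. (Input):** Choose $0<\alpha<1-1/k$, $0<\lambda<\delta$, a first-stage sample size $n_0\ge2$, and a number of workers $m\ge1$. Put $\nu=n_0-1$ and $\varepsilon=\delta-\lambda$, and define $h^2>0$ by
$$
\left(1+\frac{4\varepsilon h^2}{\nu}\right)^{\nu/2}=\frac{k-1}{\alpha}.\tag{1}
$$

**Step 2. (Initialization):** Set $\mathcal I=\{1,\dots,k\}$ and $t=n_0$. Observe every alternative $n_0$ times and compute
$$
S_i^2=\frac1\nu\sum_{\ell=1}^{n_0}\left[X_{i,\ell}-\bar X_i(n_0)\right]^2.
$$

**Step 3. (Screening):** Let $W_i^\pm(t)=t\bar X_i(t)\pm h^2S_i^2$, and let $i^*$ maximize $W_i^-(t)$ over $\mathcal I$. Remove from $\mathcal I$ every $i\ne i^*$ for which
$$
W_i^+(t)<W_{i^*}^-(t)+\lambda t.\tag{2}
$$

**Step 4. (Stopping Rule):** If only one alternative remains, select it. Otherwise let
$$
N_{\max}=\max_{i,j\in\mathcal I,\ i\ne j}\left\lfloor\frac{h^2(S_i^2+S_j^2)}{\lambda}\right\rfloor+1.
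$$
If $|\mathcal I|\le m$ or $t=N_{\max}$, bring every survivor to $T=\max\{t,N_{\max}\}$ observations and select the one with the largest $\bar X_i(T)$. If not, observe every survivor once more, increase $t$ by one, and return to Step 3.

REMARK 1. Zhong et al. (2022) write $N_{\max}$ for the final sample size, and their proof takes the final stage to start before that time. Writing $T=\max\{t,N_{\max}\}$ specifies the remaining case: if $N_{\max}$ has already been passed, the current sample means are used. These are the only sample means that their procedure stores.

Notice that PPP always stops. Once $\lambda t>2h^2\max_jS_j^2$, every $i\in\mathcal I$ has $W_i^+(t)=W_i^-(t)+2h^2S_i^2<W_{i^*}^-(t)+\lambda t$, so only $i^*$ survives.

## 3. Avoiding the Distribution of the Sample Variances

This section is motivation only. The proof in Section 4 does not rely on it.

### 3.1. Ingredients of the Existing Proof

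The central task is to bound the probability that a normal random walk with drift $-\varepsilon$ and step variance $\sigma_i^2+\sigma_k^2$ reaches the random level $h^2(S_i^2+S_k^2)$ at some time $t\ge n_0$. Zhong et al. (2022) invoke four results for this purpose:

1. The pair $(S_i^2,S_k^2)$ is independent of the whole walk from time $n_0$ on, so one may condition on it.
2. The walk exceeds a fixed level $a>0$ with probability at most $e^{-\theta a}$, where $\theta=2\varepsilon/(\sigma_i^2+\sigma_k^2)$. This is their Lemma 1, quoted from Paulson (1964).
3. Each $\nu S_j^2/\sigma_j^2$ has the chi-square distribution with $\nu$ degrees of freedom.
4. This distribution has moment generating function $(1-2s)^{-\nu/2}$ for $s<1/2$.

Using Ville's inequality replaces the second result by another maximal inequality, and still leaves an expectation involving the sample variances to be computed. Our proof uses none of the four results and no martingale.

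### 3.2. Main Idea

Suppose first that the level is a constant $a$, and consider a sample up to the time at which the walk first reaches it. A suitable shift of all observations multiplies the density of this sample by at least $e^{\theta a}$. The shifted samples have total probability at most one, so the original samples have probability at most $e^{-\theta a}$. This is Wald's argument.

When $a=h^2(S_i^2+S_k^2)$, the gain in density varies from sample to sample. However, its logarithm is a weighted sum of squared first-stage residuals. Dilating these residuals causes a loss in density of exactly the same form, and it does not move the walk at any time $t\ge n_0$. We therefore dilate until the loss equals $e^{\theta a}$. The random gain in density is then exchanged for a constant gain in volume, and (1) makes this constant at least $(k-1)/\alpha$.

## 4. Statistical Analysis

### 4.1. Statistical Validity

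We first prove the crossing bound, which needs no gap between the means.

LEMMA 1. *In the independent normal model of Section 2.1, let $h^2$ satisfy (1). For $i\ne k$, let*
$$
D_i(t)=Z_{ik}(t)-(\mu_i-\mu_k+\varepsilon)t-h^2(S_i^2+S_k^2).
$$
*Then*
$$
\mathbb P\left(D_i(t)\ge0\text{ for some }t\ge n_0\right)\le\frac{\alpha}{k-1}.
$$

*Proof.* Write $X_{i,\ell}=\mu_i+\sigma_i\xi_{i,\ell}$ and $X_{k,\ell}=\mu_k-\sigma_k\xi_{k,\ell}$, so that the $\xi_{j,\ell}$, $j\in\{i,k\}$, are independent standard normal variables. Let $\bar\xi_j$ be the average of $\xi_{j,1},\dots,\xi_{j,n_0}$. Then
$$
S_j^2=\frac{\sigma_j^2}{\nu}\sum_{\ell=1}^{n_0}(\xi_{j,\ell}-\bar\xi_j)^2,\qquad
D_i(t)=\sum_{j\in\{i,k\}}\left(\sigma_j\sum_{\ell=1}^t\xi_{j,\ell}-h^2S_j^2\right)-\varepsilon t.
$$
Put $\theta=2\varepsilon/(\sigma_i^2+\sigma_k^2)$ and $r_j=(1+2\theta h^2\sigma_j^2/\nu)^{1/2}$. Define a bijection $\Phi$ on the space of sequences $\xi$ by dilating the first-stage residuals and then shifting:
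$$
(\Phi\xi)_{j,\ell}=
\begin{cases}
\bar\xi_j+r_j(\xi_{j,\ell}-\bar\xi_j)-\theta\sigma_j,&\ell\le n_0,\\
\xi_{j,\ell}-\theta\sigma_j,&\ell>n_0.
\end{cases}
$$

For each $t\ge n_0$, $\Phi$ acts on the coordinates with $\ell\le t$ as an invertible affine map of $\mathbb R^{2t}$. Its linear part scales the two $\nu$-dimensional spaces of residuals by $r_i$ and $r_k$, and fixes their orthogonal complement. Since $r_i,r_k\ge1$, its determinant is
$$
J=(r_i^2r_k^2)^{\nu/2}\ge(r_i^2+r_k^2-1)^{\nu/2}=\left(1+\frac{4\varepsilon h^2}{\nu}\right)^{\nu/2}=\frac{k-1}{\alpha}.\tag{3}
$$

The dilation leaves $\sum_{\ell\le t}\xi_{j,\ell}$ unchanged and adds $(r_j^2-1)\nu S_j^2/\sigma_j^2=2\theta h^2S_j^2$ to $\sum_{\ell\le t}\xi_{j,\ell}^2$. The shift then adds $-2\theta\sigma_j\sum_{\ell\le t}\xi_{j,\ell}+\theta^2\sigma_j^2t$. Summing over $j\in\{i,k\}$, and writing $\|\cdot\|_t$ for the Euclidean norm of these $2t$ coordinates, we obtain
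$$
\|\Phi\xi\|_t^2=\|\xi\|_t^2-2\theta D_i(t).\tag{4}
$$

Let $B_t$ be the set of sequences for which $t$ is the first time, from $n_0$ on, with $D_i(t)\ge0$. Both $B_t$ and $\Phi(B_t)$ are determined by the coordinates with $\ell\le t$, so their probabilities are integrals over $\mathbb R^{2t}$. By a change of variables and (4),
$$
\mathbb P(\Phi(B_t))=J\int_{B_t}\frac{e^{-\|\Phi\xi\|_t^2/2}}{(2\pi)^t}\,d\xi\ \ge\ J\int_{B_t}\frac{e^{-\|\xi\|_t^2/2}}{(2\pi)^t}\,d\xi=J\,\mathbb P(B_t).
$$
The sets $B_t$ are disjoint, and so are their images under the bijection $\Phi$. Hence $J\sum_{t\ge n_0}\mathbb P(B_t)\le1$, and (3) gives the result. □

The elementary inequality $(1+a)(1+b)\ge1+a+b$ for $a,b\ge0$, used in (3), is also how Zhong et al. (2022) remove the unknown variances in their Equation (18). We now deduce their main theorem.

THEOREM 1 **(Zhong et al. (2022), Theorem 2)**. *Suppose that the observations are independent and normal as in Section 2.1, and that $\mu_1\le\cdots\le\mu_{k-1}\le\mu_k-\delta$. Then, for all inputs allowed in Step 1, PPP selects alternative $k$ with probability at least $1-\alpha$.*

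*Proof.* By Lemma 1 and the union bound, the event
$$
G=\{D_i(t)<0\text{ for all }i\ne k\text{ and all }t\ge n_0\}
$$
has probability at least $1-\alpha$. Suppose that $G$ occurs. For each $i\ne k$ we have $\mu_i-\mu_k+\varepsilon\le-\lambda$, and therefore
$$
Z_{ik}(t)<h^2(S_i^2+S_k^2)-\lambda t\qquad\text{for all }t\ge n_0.\tag{5}
$$
Equivalently, $W_k^+(t)>W_i^-(t)+\lambda t$, so (2) never removes alternative $k$. If PPP stops with one survivor, that survivor is $k$. Otherwise PPP compares sample means at a time $T\ge\max\{n_0,N_{\max}\}$. For every survivor $i\ne k$, the definition of $N_{\max}$ gives $\lambda T>h^2(S_i^2+S_k^2)$. Thus $Z_{ik}(T)<0$ by (5), and $k$ is selected. □

### 4.2. The Variant with a PAC Guarantee

Following Kao and Lai (1980), Zhong et al. (2022, Theorem 3) also give a variant with a *probably approximately correct* (PAC) guarantee; see also Zhong and Hong (2018). This variant, PAC-PPP, replaces the removal condition (2) by
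$$
W_i^+(t)<W_{i^*}^-(t)-\varepsilon t.\tag{6}
$$
Screening by (6) need not reduce $\mathcal I$ to one alternative, and $N_{\max}$ may be smaller than $t$. We therefore read the test $t=N_{\max}$ in Step 4 as $t\ge N_{\max}$ for this variant. Its guarantee then follows from the same event $G$.

THEOREM 2. *Suppose that the observations are independent and normal as in Section 2.1, with arbitrary means $\mu_1\le\cdots\le\mu_k$. Then PAC-PPP with the test $t\ge N_{\max}$ stops, and the selected alternative $I$ satisfies $\mathbb P(\mu_k-\mu_I<\delta)\ge1-\alpha$.*

*Proof.* The procedure stops because $N_{\max}\le2h^2\max_jS_j^2/\lambda+1$ in every round. Lemma 1 again gives $\mathbb P(G)\ge1-\alpha$. On $G$, the inequality $\mu_i\le\mu_k$ yields $W_k^+(t)>W_i^-(t)-\varepsilon t$ for all $i\ne k$ and $t\ge n_0$, so (6) never removes $k$. Moreover, (5) holds for each $i$ with $\mu_i\le\mu_k-\delta$. If such an $i$ reaches the final comparison, then $Z_{ik}(T)<0$ as before, and $i$ is not selected. □

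## 5. Conclusions

For independent normal observations, the PCS guarantee of PPP follows from two properties of one affine map: the determinant bound (3) and the identity (4). The argument also gives a direct meaning to the constant $h^2$. Equation (1) says that the map expands volume by at least $(k-1)/\alpha$, whatever the unknown variances are.
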